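# A sharp threshold for the consistency of penalized zero-variance discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse zero-variance discriminant analysis (SZVD) maximizes an $\ell_1$-penalized between-class scatter over the null space of the sample within-class covariance matrix. Ames and Hong, who proposed the method, asked when it classifies correctly and finds the relevant features. We answer this question for the leading discriminant vector with an unweighted penalty, for a fixed number of Gaussian classes with $p/n\to\infty$ and $\log p=o(n)$. When the within-class covariance is a well-conditioned correlation matrix, we locate the exact threshold for arbitrary class means with separation $O((p/n)^{1/4})$, a range in which the unpenalized method fails. For sparse signals, the covariance may also contain a few latent factors of any strength.

For two equal classes $N(\pm\mu,I)$ with $o(n/\log(p/n))$ relevant features, the transition occurs when $n\|\mu\|^4\log(p/n)/p$ crosses an explicit constant, approximately $1.215$. Below it, for every value of the penalty, each nonzero global solution uses more than 35% of the features and has error tending to $1/2$. Above it, an explicit range of penalties gives sparse global solutions that converge to the Bayes direction. In the same model, the stationary points have a threshold of their own, approximately $0.44$. Moreover, if $\|\mu\|>1$ is fixed, then every global solution fails, yet suitable penalties give local solutions arbitrarily close to the Bayes direction.

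## 1 Introduction

Linear discriminant analysis classifies an observation after projecting it onto directions along which the class means are far apart relative to the spread of each class. Suppose that centered training observations $x_1,\dots,x_n\in\mathbf R^p$ are divided into classes $C_1,\dots,C_k$ with sample means $\hat\mu_1,\dots,\hat\mu_k$. The two kinds of variation are measured by
$$
W=\frac1n\sum_{i=1}^k\sum_{j\in C_i}(x_j-\hat\mu_i)(x_j-\hat\mu_i)^T,\qquad B=\frac1n\sum_{i=1}^k|C_i|\,\hat\mu_i\hat\mu_i^T .
$$
When $p>n$, there are many directions along which each training class collapses to a point. Ames and Hong [2] proposed to choose a sparse one by solving
$$
\max_{w\in\mathbf R^p}\Big\{f_\gamma(w):=\tfrac12w^TBw-\gamma\|w\|_1\;:\;Ww=0,\ \|w\|\le1\Big\}. \tag{1.1}
$$
Here $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Their formulation also allows penalty weights and an orthogonal dictionary; we take unit weights and the standard basis. They developed an alternating direction method for (1.1) and left its statistical consistency open.

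This paper makes two contributions. The first is an exact consistency threshold for the global solutions of (1.1), given in Section 3. Two kinds of vectors compete. Dense vectors built from noise have positive objective value when $\gamma$ is below a number $\gamma_N$ that depends only on $n$ and $p$. Vectors carrying the signal have positive value when $\gamma$ is below a number $\gamma_S$ that depends on the population parameters. We compute both and show that the larger one decides whether the method can succeed. For two sparse classes with identity covariance, the condition $\gamma_S>\gamma_N$ becomes
$$
n\|\mu\|^4\log(p/n)>1.215\ldots\times p .
$$
The number of relevant features does not appear in this formula. The constraint $Ww=0$ forces every feasible unit vector to have $\ell_1$-norm at least about $\sqrt{n/(2\log(p/n))}$, however sparse the signal is.

The second contribution, in Section 4, concerns the other stationary points in the two-class case. For sparse means and equicorrelated features, we find the exact threshold above which some penalty leaves only informative nonzero stationary points. We also give conditions under which (1.1) has a local maximizer near the Bayes direction. For identity covariance, $s$ relevant features and fixed $\|\mu\|>1$, this requires only $n\gg s\log(p/n)$, whereas every global solution fails whenever $n\ll p$.

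## 2 Discriminant Analysis with Many More Features than Observations

### 2.1 Zero-Variance Directions and Interpolation

Unpenalized zero-variance directions were introduced by Krzanowski et al. [15] and are also known as maximal data piling directions [1]. Like other dense rules, they accumulate noise from irrelevant features [3, 7]. For Gaussian mixtures, the quantity $n\|\mu\|^4/p$ governs the error of such rules; see, for example, [6].

For two classes, a feasible point of (1.1) with positive scatter interpolates the labels up to scale and intercept. This connects (1.1) with minimum $\ell_1$-norm interpolation in regression, analyzed by Koehler et al. [13] and by Wang, Donhauser and Yang [17]. We borrow from these papers the use of Gaussian comparison inequalities. From them, and from the quotient property of Wojtaszczyk [19], we also take the idea that irrelevant features absorb a residual at an $\ell_1$ cost proportional to its Euclidean norm. Lemmas 3.3 and 3.4 are the versions needed here, with sharp constants and correlated features.

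### 2.2 Penalized Discriminant Analysis

The theory of convex sparse discriminant rules is well developed [4, 5, 8, 14]. Under suitable conditions, they are consistent once $n$ is large compared with $s\log p$. For nonconvex estimators satisfying restricted strong convexity, all stationary points obey the same error bounds [16]. Problem (1.1) belongs to neither class.

The closest earlier results concern the penalized Fisher criterion of Witten and Tibshirani [18]. Gaynanova, Booth and Wells [9, 10] showed that its solution can drop abruptly from a fairly dense vector to zero, and they bounded the support of a nonzero solution from below. Our parametrization of stationary points by a thresholding level follows this line of work. Those results do not involve the constraint $Ww=0$, which determines the threshold found here.

### 2.3 The Gaussian Model

Before centering, the observations are independent, and those in $C_i$ have distribution $N(\mu_i,\Sigma)$. The class sizes are deterministic. We may assume that $\sum_i|C_i|\mu_i=0$. Put
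$$
B_0=\frac1n\sum_i|C_i|\mu_i\mu_i^T,\qquad \Delta^2=\|B_0\|,\qquad \|w\|_\Sigma^2=w^T\Sigma w,\qquad \ell=\log(p/n).
$$
We measure the quality of a direction $w\ne0$ by its population Fisher ratio
$$
J(w)=\frac{w^TB_0w}{w^T\Sigma w}.
$$
For two equal classes, the best rule based on $w^Tx$ has error $\Phi(-\sqrt{J(w)})$, where $\Phi$ is the standard normal distribution function. We call this the *error* of $w$.

The parameters may vary with $n\to\infty$, subject to the following assumptions.

- **(A1)** The number $k\ge2$ is fixed, $p/n\to\infty$, and $\log p=o(n)$.
- **(A2)** $\Sigma=\Sigma_0+\Lambda\Lambda^T$, where $\Sigma_0$ has unit diagonal and eigenvalues in a fixed interval $[c_0,C_0]\subset(0,\infty)$. The matrix $\Lambda\in\mathbf R^{p\times K}$ is arbitrary, and $K(1+\Delta^2)=o(n)$. The case $K=0$ is allowed.
- **(A3)** The sequence $Q:=n\Delta^4/p$ is bounded.

For $k=2$ and $K=0$, (A3) excludes only problems that need no penalty: if $Q\to\infty$, the unpenalized solution already has $J\to\infty$. We verify this after Lemma 3.2.

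## 3 A Sharp Threshold for the Global Solutions of SZVD

### 3.1 The Threshold

Let $S_t(x)=\operatorname{sign}(x)\max\{|x|-t,0\}$ denote soft thresholding, applied entrywise to vectors. For $g\sim N(0,1)$ define
$$
b(t)=\mathbf E\,S_t(g)^2,\qquad q(t)=\mathbf P(|g|>t),\qquad b_*=\max_{t\ge0}t^2b(t).
$$
We have $b(t)\le e^{-t^2/2}$. The function $b$ is log-concave, being a convolution of log-concave functions. Hence $t^2b(t)$ has a unique maximizer $t_*$ and decreases strictly beyond it. Numerically,
$$
t_*\approx0.925,\qquad q(t_*)\approx0.355,\qquad 8b_*\approx1.215 .
$$
Set
$$
\nu=\sqrt{n/(2\ell)},\qquad \rho(\beta)=\|\beta\|_1+\nu\|\beta\|_\Sigma .
$$
The norm $\rho(\beta)$ will turn out to be the $\ell_1$ cost of making $\beta$ feasible. The critical penalties are
$$
\gamma_N=\frac{2\sqrt{b_*p}}{n},\qquad
\gamma_S=\max_{\|\beta\|=1}\frac{\beta^TB_0\beta}{2\rho(\beta)},\qquad
\gamma_S^\circ=\max_{\|\beta\|=1}\frac{\beta^TB_0\beta}{2\nu\|\beta\|_\Sigma}.
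$$
Always $\gamma_S\le\gamma_S^\circ$. Their ratio tends to one if the signal is *sparse*, in the sense that the last maximum is asymptotically attained by vectors with $\|\beta\|_1=o(\nu)$.

Throughout, $c$ and $C$ denote positive constants that may depend on $\varepsilon$ and on the constants in the assumptions.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. With probability tending to one, the following statements hold simultaneously for all $\gamma\ge0$.*

*(a) Suppose that $K=0$ and $\limsup\gamma_S/\gamma_N<1$, or that $\limsup\gamma_S^\circ/\gamma_N<1$. Then every nonzero global maximizer $\hat w$ of (1.1) has at least $(q(t_*)-\varepsilon)p$ nonzero entries, and*
$$J(\hat w)\le C\sqrt Q+\varepsilon .$$

*(b) If $(1+\varepsilon)\gamma_N\le\gamma\le(1-\varepsilon)\gamma_S$, then every global maximizer is a unit vector with*
$$J(\hat w)\ge c\sqrt{p/n}\,/\ell\qquad\text{and}\qquad\|\hat w\|_1\le C\sqrt n .$$
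*If $K=0$, it has at most $n(p/n)^\varepsilon$ nonzero entries.*

*(c) Let $P_\gamma(\beta)=\frac12\beta^TB_0\beta-\gamma\nu\|\beta\|_\Sigma$, and fix in advance a sequence of unit vectors $\beta$ with $\|\beta\|_1=o(\nu)$. For $\gamma$ as in (b), every global maximizer satisfies $P_\gamma(\hat w)\ge P_\gamma(\beta)-\varepsilon\Delta^2$.*

The lower bound on $J$ in (b) tends to infinity. Thus the threshold $\gamma_S=\gamma_N$ is sharp for all class means satisfying (A3) when $K=0$, and for sparse signals when $K>0$. It becomes explicit for equicorrelated features, one of the covariance structures simulated in [2].

**Corollary 3.1.** *Assume (A1). Consider two equal classes with means $\pm\mu\neq0$, where $\mu$ has $s=o(n/\ell)$ nonzero entries, and let $\Sigma=I+\varrho\mathbf 1\mathbf 1^T$ with $\varrho\ge0$. If $\varrho>0$, assume also that $\|\mu\|^2=o(n)$. Suppose that*
$$n\ell\|\mu\|^4/p\to\kappa\in[0,\infty).$$
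*The following limits hold in probability.*

*(i) If $\kappa<8b_*$, then, uniformly in $\gamma$, every nonzero global maximizer has at least $(q(t_*)-o(1))p$ nonzero entries and error tending to $1/2$.*

*(ii) If $\kappa>8b_*$ and $n\gamma/\sqrt p$ converges to a point of $(2\sqrt{b_*},\sqrt{\kappa/2})$, then every global maximizer has error tending to $0$, and $\min_\pm\big\|\hat w\pm\mu/\|\mu\|\big\|\to0$.*

*Proof.* Here $\Delta=\|\mu\|$, $Q\to0$ and $\gamma_S^\circ\le\Delta^2/(2\nu)$. Replace each zero entry of $\mu$ by $-\mathbf 1^T\mu/(p-s)$ and normalize. The resulting unit vector $\beta$ satisfies
$$
\|\beta\|_\Sigma=1,\qquad \mu^T\beta=(1-o(1))\Delta,\qquad \|\beta\|_1\le2\sqrt s=o(\nu). \tag{3.1}
$$
Hence both $n\gamma_S/\sqrt p$ and $n\gamma_S^\circ/\sqrt p$ tend to $\sqrt{\kappa/2}$. Parts (a) and (b) give the claims about support and error. Since $\|\hat w\|_\Sigma\ge1$, part (c) gives $(\mu^T\hat w)^2\ge(1-o(1))\Delta^2$. ∎

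Part (ii) also yields feature selection. Suppose that the nonzero entries of $\mu/\|\mu\|$ have magnitude at least $c/\sqrt s$. Discarding the entries of $\hat w$ smaller in magnitude than $c/(2\sqrt s)$ then makes only $o(s)$ selection errors, because each error contributes at least $c^2/(4s)$ to the squared distance.

### 3.2 Consistency Analysis

We now prove Theorem 3.1. We first attach a thresholding level to each stationary point, and show that bounded levels give thresholded noise. We then determine the $\ell_1$ cost of the constraint $Ww=0$, which controls the large levels. A comparison of the two regimes finishes the proof.

All estimates below hold with probability tending to one. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly in $\gamma$ and in the variables being quantified.

**A representation of the data.** Let $r=k-1$. Choose an orthonormal basis of $\mathbf 1^\perp\subset\mathbf R^n$ whose first $r$ vectors are constant on each class. Expressing the data in this basis gives
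$$
nB=UU^T,\qquad U=\Theta+G,\qquad \Theta\Theta^T=nB_0,\qquad nW=Z^TZ .
$$
Here $\Theta$ is deterministic, and the $r$ columns of $G$ and the $n-k$ rows of $Z$ are independent $N(0,\Sigma)$ vectors. By (A3),
$$
\|\Theta\|=\sqrt n\,\Delta\le C(np)^{1/4}. \tag{3.2}
$$
Write
$$
\bar Z=\begin{pmatrix}G^T\\Z\end{pmatrix}=\begin{pmatrix}G_0^T\\Z_0\end{pmatrix}+\begin{pmatrix}\Xi_1\\\Xi_2\end{pmatrix}\Lambda^T,
$$
where $G_0^T$ and $Z_0$ have $N(0,\Sigma_0)$ rows, the matrices $\Xi_1,\Xi_2$ are standard Gaussian, and all four are independent. Let $\mathcal L=\operatorname{Null}(Z)=\operatorname{Null}(W)$. Let $\Pi$ be the orthogonal projection onto the span of the columns of $\Theta$ and $\Lambda$. Its rank is at most $K+r=o(n)$.

**Levels of stationary points.** A feasible $w$ is *stationary* if it maximizes $v\mapsto w^TBv-\gamma\|v\|_1$ over the feasible set. Every local maximizer is stationary. If $\gamma>0$ and $w\ne0$ is stationary, then $U^Tw\ne0$. Whenever $U^Tw\neq0$, define
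$$
e=\frac{U^Tw}{\|U^Tw\|},\qquad t=\frac{n\gamma}{\|U^Tw\|},
$$
and call $t$ the *level* of $w$. Stationarity says that $w$ attains
$$
N(e,t)=\max\{(Ue)^Tv-t\|v\|_1:\ v\in\mathcal L,\ \|v\|\le1\}.
$$
In particular, $t\|w\|_1\le\|U^Tw\|$. Define also
$$
v(y,t)=\arg\min_{v\in\mathcal L}\big\{\tfrac12\|v-y\|^2+t\|v\|_1\big\}.
$$
Minimizing separately over the length and the direction of $v$ shows that $N(e,t)=\|v(Ue,t)\|$. When this number is positive, the unique maximizer is $v(Ue,t)/\|v(Ue,t)\|$.

**Gaussian tools.** We use Gordon's inequalities [11, 12], combined with Gaussian concentration. Let $A$ be a standard Gaussian matrix with $m$ rows. Let $\mathcal T$ be a nonempty compact set with radius $R=\max_{x\in\mathcal T}\|x\|$ and width $\omega=\mathbf E\max_{x\in\mathcal T}g^Tx$, where $g$ is a standard Gaussian vector. For $u>0$, each of the following holds with probability at least $1-e^{-u^2/2}$:
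$$
\max_{x\in\mathcal T}\|Ax\|\le\omega+R(\sqrt m+u), \tag{3.3}
$$
$$
\min_{\|\alpha\|=1}\max_{x\in\mathcal T}\alpha^TAx\ge\omega-R(\sqrt m+u), \tag{3.4}
$$
$$
\min_{x\in\mathcal T}\|Ax\|\ge\sqrt{m-1}-\omega-u\quad\text{if $\mathcal T$ lies on the unit sphere.} \tag{3.5}
$$

We also need a standard covariance bound. If $z_1,\dots,z_p$ are the rows of $G_0$ and $\phi$ is square integrable, then
$$
\operatorname{Cov}\big(\phi(z_1),\dots,\phi(z_p)\big)\preceq C_0\operatorname{Var}\phi(z_1)\;I . \tag{3.6}
$$
Indeed, the Hermite expansion writes this matrix as $\sum_{d\ge1}a_d\Sigma_0^{\circ d}$, with $a_d\ge0$ and $\sum_d a_d=\operatorname{Var}\phi(z_1)$. By Schur's inequality, each entrywise power $\Sigma_0^{\circ d}$ has norm at most $C_0$.

Finally, we repeatedly use the inequality
$$
y^Tw\le t\|w\|_1+\|S_t(y)\|\,\|w\|. \tag{3.7}
$$

The first lemma shows that the zero-variance constraint removes the latent factors from the sample means.

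**Lemma 3.1.** *There is a random matrix $E$ with $(1+\Delta^2)\|E\|^2=o(p)$ such that $G^Tw=(G_0+E)^Tw$ for all $w\in\mathcal L$. For both $H=G_0$ and $H=G_0+E$, uniformly over unit $e$ and $t\ge0$,*
$$
(1+t)\left|\,\|S_t(He)\|/\sqrt p-\sqrt{b(t)}\,\right|=o(1). \tag{3.8}
$$
*Uniformly over unit $e$ and bounded $t$, both $p^{-1}(G_0e)^TS_t(G_0e)$ and $p^{-1}\#\{j:|(G_0e)_j|>t\}$ equal $q(t)+o(1)$.*

*Proof.* If $K=0$, take $E=0$. Otherwise $Zw=0$ implies $\Lambda^Tw=-\Xi_2^+Z_0w$, where $\Xi_2^+$ is the pseudoinverse, and we take $E^T=-\Xi_1\Xi_2^+Z_0$. Given $\Xi_1$ and $\Xi_2$, each row of $E$ is centered Gaussian with expected squared norm $\|\Xi_1\Xi_2^+\|_F^2=O_P(K/n)$. By (A2), this proves the bound on $\|E\|$. It also shows that the empirical sixth moment of the rows of $E$ is $o(1)$.

By (3.6) and Chebyshev's inequality, the empirical distribution of the rows of $G_0$ converges weakly in probability to $N(0,I_r)$. Its sixth moment is bounded in probability. Both statements therefore hold for $G_0+E$ as well.

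By truncation and the Arzelà–Ascoli theorem, empirical averages converge uniformly over any family of functions that is equicontinuous on bounded sets and dominated by $C(1+\|z\|^4)$. Apply this to $(1+t^2)S_t(e^Tz)^2$, to $(e^Tz)S_t(e^Tz)$, and to Lipschitz approximations of the indicator of $|e^Tz|>t$. Since $\mathbf E\,gS_t(g)=q(t)$, the claims follow. ∎

Next we show that a stationary point of bounded level is thresholded noise.

**Lemma 3.2.** *Fix $T<\infty$. Uniformly over unit $e$ and $t\in[0,T]$, the vector $v=v(Ue,t)$ satisfies*
$$
\|v-S_t(G_0e)\|=o(\sqrt p),\qquad J(v)\le C_T\sqrt Q+o(1),
$$
*and it has at least $(q(t)-o(1))p$ nonzero entries.*

*Proof.* Let $z=S_t(G_0e)$. We first show that, uniformly in $(e,t)$,
$$
\|\Pi z\|\le C\sqrt n,\qquad D:=\operatorname{dist}(z,\mathcal L)\le C\sqrt n. \tag{3.9}
$$
For fixed $(e,t)$ the vector $z$ is centered, so (3.6) gives $\mathbf E\|\Pi z\|^2\le C_0(K+r)$. By Gaussian concentration, $\|\Pi z\|\le\sqrt n$ except with probability $e^{-cn}$.

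Put $Z_1=Z_0(I-\Pi)$. The space $\mathcal L$ contains $\operatorname{Null}(\Pi)\cap\operatorname{Null}(Z_1)$, so
$$
D\le\|\Pi z\|+\|Z_1z\|/\sigma_{n-k}(Z_1),
$$
where $\sigma_{n-k}$ is the smallest singular value. By (3.5), $\sigma_{n-k}(Z_1)\ge c\sqrt p$. Since $Z_1$ is independent of $z$, we have $\|Z_1z\|\le C\sqrt n\|z\|$ except with probability $e^{-cn}$. Also $\|z\|\le\|G_0\|\le C\sqrt p$. This proves (3.9) at a fixed point $(e,t)$. The map $(e,t)\mapsto z$ is $C\sqrt p$-Lipschitz, so a union bound over a net of mesh $1/p$, which has $e^{o(n)}$ points, makes (3.9) uniform.

The vector $z$ minimizes the $1$-strongly convex function $\frac12\|v-G_0e\|^2+t\|v\|_1$ over $\mathbf R^p$. Adding a vector $\delta$ to $z$ raises this function by at most $\frac12\|\delta\|^2+2t\|\delta\|_1$. Comparing $v(G_0e,t)$ with the projection of $z$ onto $\mathcal L$ therefore gives
$$
\|v(G_0e,t)-z\|^2\le D^2+4t\sqrt p\,D\le C_T\sqrt{np}.
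$$
The map $v(\cdot,t)$ is nonexpansive and depends only on the projection of its argument onto $\mathcal L$. By Lemma 3.1 and (3.2),
$$
\|v-z\|\le C_T(np)^{1/4}+\|E\|=o(\sqrt p).
$$
In particular $\|v\|^2\ge pb(T)/2$, and
$$
J(v)\le\frac{\Delta^2\|\Pi v\|^2}{c_0\|v\|^2}\le C_T\,\frac{\Delta^2(\sqrt{np}+\|E\|^2)}{p}=C_T\sqrt Q+o(1).
$$
Finally, for fixed $\eta>0$, at most $\|v-z\|^2/\eta^2=o(p)$ indices have both $|(G_0e)_j|>t+\eta$ and $v_j=0$. The support bound follows from Lemma 3.1. ∎

We can now justify the remark after (A3). Let $k=2$ and $K=0$. The unpenalized solution is proportional to the projection $v$ of $\Theta+G$ onto $\mathcal L$. As above, $\operatorname{dist}(\Theta,\mathcal L)\le\|Z\Theta\|/\sigma_{n-k}(Z)=o(\|\Theta\|)$. Since $G$ is independent of $\mathcal L$, we get $\Theta^Tv=(1-o(1))\|\Theta\|^2+O_P(\|\Theta\|)$, while $\|v\|\le\|\Theta\|+C\sqrt p$. If $Q\to\infty$, then $J(v)\ge c\min\{\Delta^2,Q\}\to\infty$.

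The next two lemmas give matching lower and upper bounds on the cost of feasibility.

**Lemma 3.3.** *Let $\mathcal X\ni0$ be a deterministic set of $e^{o(n)}$ vectors with $\|x\|_\infty\le1$ and $\|x\|\le\ell\sqrt n$. Uniformly over $x\in\mathcal X$ and $w\in\mathcal L$,*
$$
x^Tw+\nu\big(\|w\|_\Sigma^2+\|G^Tw\|^2/n\big)^{1/2}\le(1+o(1))\|w\|_1 .
$$
*In particular,*
$$
\nu\|w\|_\Sigma\le(1+o(1))\|w\|_1,\qquad\|G^Tw\|\le C\sqrt\ell\,\|w\|_1. \tag{3.10}
$$

*Proof.* Let $Z'$ be a copy of $\bar Z$, and let $Y$ be an independent standard Gaussian $(n-1)\times r$ matrix. Choose an orthogonal matrix $O=O(Y)$ whose first $r$ columns span the range of $Y$. By rotation invariance we may take $\bar Z=O^TZ'$. For each $w\in\mathcal L$ there is then an $\alpha\in\mathbf R^r$ with
$$
Z'w+Y\alpha=0,\qquad\|G^Tw\|=\|Y\alpha\|\le(1+o(1))\sqrt n\,\|\alpha\|.
$$
We can write $Z'w+Y\alpha$ as a standard Gaussian matrix applied to the vector $(\Sigma_0^{1/2}w,\Lambda^Tw,\alpha)$, whose squared norm is $\|w\|_\Sigma^2+\|\alpha\|^2$.

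Fix $\eta\in(0,1)$ and $x\in\mathcal X$. Let $\mathcal T$ consist of the unit vectors of this form for which
$$
(1+\eta)\|w\|_1-x^Tw\le(1-\eta)\nu .
$$
We bound the width of $\mathcal T$, assuming it is nonempty. Let $h\sim N(0,\Sigma_0)$ and $y=S_{(1+\eta)\sqrt{2\ell}}(h+\sqrt{2\ell}\,x)$. By (3.7), on $\mathcal T$ we have
$$
h^Tw\le\sqrt{2\ell}\,\big((1+\eta)\|w\|_1-x^Tw\big)+\|y\|\|w\|\le(1-\eta)\sqrt n+\|y\|/\sqrt{c_0}.
$$
At most $4n\ell^2/\eta^2$ entries of $x$ exceed $\eta/2$ in magnitude. Treating these entries separately,
$$
\mathbf E\|y\|^2\le p\,b\big((1+\eta/2)\sqrt{2\ell}\big)+\frac{4n\ell^2}{\eta^2}\,b\big(\eta\sqrt{2\ell}\big)\le ne^{-\eta\ell}+\frac{4n\ell^2}{\eta^2}e^{-\eta^2\ell}=o(n).
$$
The last $K+r$ coordinates add at most $\sqrt{K+r}$ to the width. The width is therefore at most $(1-\eta+o(1))\sqrt n$.

By (3.5), the null space of the Gaussian matrix misses $\mathcal T$ except with probability $e^{-c\eta^2n}$. A union bound over $\mathcal X$ gives
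$$
(1+\eta)\|w\|_1\ge x^Tw+(1-\eta)\nu(\|w\|_\Sigma^2+\|\alpha\|^2)^{1/2}
$$
for all $w\in\mathcal L$ and $x\in\mathcal X$. Add $\eta/(1-\eta)$ times the inequality for $x=0$. As $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 3.4.** *Simultaneously for all $y\in\mathbf R^{n-1}$, there is a vector $\delta$ with*
$$
\Pi\delta=0,\qquad\bar Z\delta=y,\qquad\|\delta\|_1\le(1+o(1))\frac{\|y\|}{\sqrt{2\ell}},\qquad\|\delta\|\le\frac{\|y\|}{\ell\sqrt n}.
$$
*Consequently, for any deterministic unit vectors $\beta$ with $\|\beta\|_\Sigma=O(\sqrt\ell)$, there is a unit vector $w\in\mathcal L$ with*
$$
U^Tw=(1+o(1))\Theta^T\beta,\qquad\|w\|_1\le(1+o(1))\rho(\beta). \tag{3.11}
$$

*Proof.* Let $\mathcal D=\{\delta:\Pi\delta=0,\ \|\delta\|_1\le1,\ \|\delta\|\le(n\ell)^{-1/2}\}$. Fix $\eta\in(0,1)$ and put $\tau=(1-\eta)\sqrt{2\ell}$ and $M=pq(\tau)$. Then $M/(n\ell)\to\infty$.

For $h\sim N(0,\Sigma_0)$, let $\sigma=\operatorname{sign}S_\tau(h)$. By (3.6),
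$$
\|\sigma\|_1=\|\sigma\|^2=(1+o(1))M,\qquad \mathbf E\|\Pi\sigma\|^2\le C_0(K+r)M/p .
$$
Thus $\|\Pi\sigma\|_1\le\sqrt p\,\|\Pi\sigma\|$ and $|h^T\Pi\sigma|\le\|h\|\|\Pi\sigma\|$ are both $o(M)$. With probability tending to one, the vector $(\sigma-\Pi\sigma)/\|\sigma-\Pi\sigma\|_1$ lies in $\mathcal D$ and has inner product at least $(1-o(1))\tau$ with $h$.

Since $0\in\mathcal D$ and $\eta$ is arbitrary, $\Sigma_0^{1/2}\mathcal D$ has width at least $(1-o(1))\sqrt{2\ell}$. Its radius is at most $\sqrt{C_0/(n\ell)}$, and $\Lambda^T$ vanishes on $\mathcal D$. By (3.4), the convex set $\bar Z\mathcal D$ contains the centered ball of radius $(1-o(1))\sqrt{2\ell}$. This is the first claim.

For the second, take $y=-\bar Z\beta$, so that $\|y\|=(1+o(1))\sqrt n\,\|\beta\|_\Sigma$. Then $\bar Z(\beta+\delta)=0$ and $U^T(\beta+\delta)=\Theta^T\beta$. Since $\|\delta\|=O(\ell^{-1/2})$, normalizing $\beta+\delta$ gives (3.11). ∎

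We now compare the two regimes. They are separated by the level
$$
t_1=(p/n)^{1/4}/\sqrt\ell,\qquad\text{for which}\qquad t_1/\sqrt\ell\to\infty,\qquad t_1\|\Theta\|\le C\sqrt{p/\ell}. \tag{3.12}
$$

*Proof of Theorem 3.1(a).* For $\gamma=0$ the global maximizers have level zero, and Lemma 3.2 applies. Let $\gamma>0$, and define $\psi(t)=t\max_{\|e\|=1}N(e,t)$. This function does not depend on $\gamma$.

Use $\frac12\|U^Tw\|^2\ge u^TU^Tw-\frac12\|u\|^2$ with $u=(n\gamma/t')e$. This gives, for every $t'>0$,
$$
n\max f_\gamma\ge\frac{n\gamma}{t'^2}\Big(\psi(t')-\frac{n\gamma}2\Big).
$$
Equality holds when $t'$ is the level $t$ of a nonzero global maximizer. Since $\max f_\gamma\ge0$, it follows that
$$
\psi(t')\le\psi(t)\qquad\text{for all }t'\le t. \tag{3.13}
$$
By Lemmas 3.1 and 3.2, $\psi(t_*)=(1+o(1))\sqrt{b_*p}=(1+o(1))n\gamma_N/2$. Fix $\eta>0$. We will show that $\psi(t)<\psi(t_*)$ for all $t\ge t_*+\eta$. Then (3.13) confines the level to $[0,t_*+\eta]$, and Lemma 3.2 gives (a) when $\eta$ is small.

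For $t_*+\eta\le t\le t_1$, inequalities (3.7), (3.8) and (3.12) give
$$
\psi(t)\le t\|\Theta\|+\max_e\,t\|S_t((G_0+E)e)\|\le\sqrt p\,\big(t\sqrt{b(t)}+o(1)\big).
$$
This is less than $\psi(t_*)$, because $t^2b(t)$ decreases strictly beyond $t_*$.

For $t\ge t_1$ and feasible $w$, (3.10) and (3.12) give
$$
(Ue)^Tw-t\|w\|_1\le(\Theta e)^Tw-(1-o(1))\,t\|w\|_1. \tag{3.14}
$$
Apply (3.10) again, together with the inequality $t(a-ta')\le a^2/(4a')$ for $a'>0$. We obtain $\psi(t)\le(1+o(1))n\gamma_S^\circ/2$. This settles the case $\limsup\gamma_S^\circ/\gamma_N<1$.

Now let $K=0$. We must replace $\gamma_S^\circ$ by $\gamma_S$. By (3.10) and (3.14), $\psi(t)=0$ for $t\ge\max\{t_1,C\|\Theta\|/\nu\}$. By (3.2), only the range $t_1\le t\le C\ell t_1$ remains.

For unit $e$ and $\tau\ge t_1/2$, define
$$
M(e,\tau)=\max_{\|\beta\|\le1}\{(\Theta e)^T\beta-\tau\rho(\beta)\}.
$$
The same elementary inequality gives $\tau M(e,\tau)\le n\gamma_S/2$. By duality, $M(e,\tau)$ is the distance from $\Theta e$ to $\tau$ times the dual unit ball of $\rho$. Hence there are deterministic vectors with
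$$
\Theta e=\tau x+\tau\nu\Sigma^{1/2}y+z,\qquad\|x\|_\infty\le1,\quad\|y\|\le1,\quad\|z\|=M(e,\tau)\le\|\Theta\|.
$$
Because $K=0$, we have $\|x\|\le2\|\Theta\|/\tau+\nu\sqrt{C_0}=O(\sqrt{n\ell})$.

Let $e$ range over an $\ell^{-2}$-net of the sphere, and let $\tau$ range over a geometric grid of ratio $1+1/\ell$ in $[t_1/2,C\ell t_1]$. This produces $\ell^{O(1)}$ vectors $x$, to which Lemma 3.3 applies. For all these pairs and all feasible $w$,
$$
(\Theta e)^Tw\le\tau\big(x^Tw+\nu\|w\|_\Sigma\big)+M(e,\tau)\le(1+o(1))\tau\|w\|_1+\frac{n\gamma_S}{2\tau}.
$$
Given $t$, choose a grid value $\tau=(1-o(1))t$ small enough that the $\ell_1$ term here is cancelled by the one in (3.14). Passing from the net to an arbitrary $e$ costs at most $t\|\Theta\|\ell^{-2}=o(\sqrt p)$ in $\psi$. Therefore
$$
\psi(t)\le(1+o(1))\,n\gamma_S/2+o(\sqrt p)<\psi(t_*).\qquad∎
$$

*Proof of Theorem 3.1(b).* We may assume that the range of $\gamma$ is nonempty. Let $\beta$ attain $\gamma_S$. Since $\gamma_S\ge\gamma_N$, we have $\nu\|\beta\|_\Sigma\le\Delta^2/(2\gamma_N)\le C\sqrt n$, so $\|\beta\|_\Sigma=O(\sqrt\ell)$. The vector in (3.11) has positive objective value for every $\gamma\le(1-\varepsilon)\gamma_S$. Hence any global maximizer $w$ satisfies
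$$
\|U^Tw\|^2>2n\gamma\|w\|_1. \tag{3.15}
$$
It has unit norm, since otherwise scaling it up would increase $f_\gamma$.

Apply (3.7) to $(G_0+E)e'$, where $e'$ is the direction of $G^Tw$, with threshold $\|G^Tw\|/(2\|w\|_1)$. By Lemma 3.1,
$$
\|G^Tw\|^2\le(1+o(1))\,4\sqrt{b_*p}\,\|w\|_1=(1+o(1))\,2n\gamma_N\|w\|_1 .
$$
As $\gamma\ge(1+\varepsilon)\gamma_N$, comparison with (3.15) gives $\|\Theta^Tw\|\ge c\|U^Tw\|$. Consequently,
$$
\|\Theta^Tw\|^2\ge cn\gamma\|w\|_1\ge c\sqrt p\,\|w\|_1,\qquad\|w\|_1\le C\|\Theta\|^2/\sqrt p\le C\sqrt n. \tag{3.16}
$$
By (3.10),
$$
J(w)=\frac{\|\Theta^Tw\|^2}{n\|w\|_\Sigma^2}\ge\frac{c\sqrt p}{\ell\,\|w\|_1}\ge\frac{c\sqrt{p/n}}{\ell}.
$$

It remains to bound the support when $K=0$. Let $(e,t)$ be associated with $w$, and put $v=v(Ue,t)$. By (3.15), $N(e,t)>0$, so $v$ is a positive multiple of $w$. We have $\|v\|\le\|U^Tw\|\le C\|\Theta\|$. By (3.2), this gives $t\ge c(p/n)^{1/4}$ and $\|v\|+\|\Theta\|\le Ct\sqrt n$.

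The optimality conditions for $v$ read $v=S_t(\Theta e+\bar Z^T\alpha)$ for some $\alpha\in\mathbf R^{n-1}$ whose first $r$ entries are $e$. Take $\delta$ from Lemma 3.4 with $y=\alpha/\|\alpha\|$. By (3.7),
$$
\|\alpha\|=(\Theta e+\bar Z^T\alpha)^T\delta\le t\|\delta\|_1+\|v\|\|\delta\|\le(1+o(1))\,t/\sqrt{2\ell}.
$$
Let $d=\lceil n(p/n)^\varepsilon\rceil$, and consider the vectors $\sigma\in\{0,\pm1\}^p$ with $d$ nonzero entries. Put $\tau=\sqrt{2(1-\varepsilon)\ell}$. For $h\sim N(0,\Sigma)$, inequality (3.7) gives
$$
\mathbf E\max_\sigma h^T\sigma\le d\tau+\sqrt{dp\,b(\tau)}\le d(\tau+1).
$$
By (3.3), $\max_\sigma\|\bar Z\sigma\|\le d(\tau+C)$.

If $v$ had at least $d$ nonzero entries, the signs of $d$ of them would give a $\sigma$ with
$$
td\le\sigma^T(\Theta e+\bar Z^T\alpha)\le\sqrt d\,\|\Theta\|+\|\alpha\|\,d(\tau+C)\le td\big(\sqrt{1-\varepsilon}+o(1)\big).
$$
This is impossible. ∎

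*Proof of Theorem 3.1(c).* By (3.10) and (3.16),
$$
\|G^T\hat w\|\le C\sqrt{\ell/p}\,\|\Theta\|^2=o(\|\Theta\|),\qquad\gamma\|\hat w\|_1\le C\Delta^2 .
$$
Using (3.10) once more, $0<f_\gamma(\hat w)\le P_\gamma(\hat w)+o(\Delta^2)$. This proves the claim if $P_\gamma(\beta)\le0$.

Otherwise $\gamma\nu\|\beta\|_\Sigma\le\Delta^2/2$. It follows that $\|\beta\|_\Sigma=O(\sqrt\ell)$ and $\gamma\|\beta\|_1=o(\Delta^2)$. The vector in (3.11) then shows that $f_\gamma(\hat w)\ge P_\gamma(\beta)-o(\Delta^2)$. ∎

## 4 Extension to Stationary Points and Local Solutions

An iterative method for (1.1) need not return a global solution. In this section we study the other points that it may return. We take $k=2$, so that $U$, $\Theta$ and $G$ are vectors. Replacing $w$ by $-w$ if necessary, we may take $e=1$.

### 4.1 A Threshold for Stationary Points

Define
$$
\varphi(t)=t\,q(t)/\sqrt{b(t)},\qquad\varphi_*=\max_{t\ge0}\varphi(t)\approx0.938 .
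$$

**Theorem 4.1.** *Assume the hypotheses of Corollary 3.1 and fix $\varepsilon>0$. With probability tending to one, the following hold for all $\gamma>0$.*

*(i) If $n\gamma/\sqrt p\ge\sqrt{2\kappa}+\varepsilon$, then every nonzero stationary point has $J\le\varepsilon$.*

*(ii) If $n\gamma/\sqrt p\le\varphi_*-\varepsilon$, then some nonzero stationary point has $J\le\varepsilon$.*

*(iii) If $\varphi_*+\varepsilon\le n\gamma/\sqrt p\le\sqrt{2\kappa}-\varepsilon$, then nonzero stationary points exist, and all of them have $J\ge1/\varepsilon$.*

The critical value is $\kappa=\varphi_*^2/2\approx0.44$. Below it, every penalty that admits a nonzero stationary point admits an uninformative one. Above it, there are penalties for which any algorithm that finds a nonzero stationary point succeeds.

*Proof.* Write $v(t)=v(U,t)$. Wherever $v(t)\ne0$, the vector $v(t)/\|v(t)\|$ is stationary for the penalty given by
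$$
n\gamma=\Gamma(t):=t\,U^Tv(t)/\|v(t)\|,
$$
and $\Gamma$ is continuous there. Fix $T$ beyond a maximizer of $\varphi$, and so large that $2t\sqrt{b(t/2)}\le\varepsilon/4$ for $t\ge T$. We sort the nonzero stationary points $w$ by their level $t$.

*Levels $t\le T$.* By Lemmas 3.1 and 3.2, $w=v(t)/\|v(t)\|$ and $\Gamma(t)=\sqrt p\,(\varphi(t)+o(1))$ uniformly. Since $Q\to0$, we also have $J(w)=o(1)$. The intermediate value theorem now gives (ii).

*Levels $T\le t\le t_1$.* Combine $t\|w\|_1\le U^Tw$ with (3.7) at threshold $t/2$. This gives $U^Tw\le2\|\Theta\|+2\|S_{t/2}(G_0+E)\|$. By (3.8) and (3.12), $n\gamma=t\,U^Tw\le\varepsilon\sqrt p/2$.

*Levels $t\ge t_1$.* By (3.10), $|G^Tw|=o(t\|w\|_1)=o(U^Tw)$. Since $\|w\|_\Sigma\ge\|w\|$,
$$
n\gamma\le\frac{(U^Tw)^2}{\|w\|_1}\le(1+o(1))\frac{\|\Theta\|^2}{\nu}=(\sqrt{2\kappa}+o(1))\sqrt p .
$$
Also $\Theta^Tw\ge(1-o(1))t\nu\|w\|_\Sigma$, so $J(w)\ge ct_1^2/\ell\to\infty$.

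In (i) only the first range of levels is possible, and in (iii) only the third. It remains to prove existence in (iii).

Let $t'=(1-\eta)\|\Theta\|/\nu$ with $\eta>0$ small. Applying (3.11) to the vector in (3.1) shows that $N(1,t')>0$. Hence $v(t)\ne0$ on $[0,t']$. By (3.10),
$$
\Gamma(t')\ge t'^2\frac{\|v(t')\|_1}{\|v(t')\|}\ge(1-o(1))t'^2\nu=\big((1-\eta)^2\sqrt{2\kappa}-o(1)\big)\sqrt p .
$$
This exceeds $n\gamma$ when $\eta$ is small enough. Since $\Gamma(0)=0$, the equation $\Gamma(t)=n\gamma$ has a solution. ∎

### 4.2 Local Solutions near the Bayes Direction

We now keep the separation bounded, far below both thresholds. Write $B_0=\mu\mu^T$ and $\Theta=\sqrt n\,\mu$, and put
$$
m_j=\mu^T\Sigma^{-j}\mu,\qquad\beta_F=\Sigma^{-1}\mu/\sqrt{m_2}.
$$
The unit vector $\beta_F$ is the Bayes direction.

**Theorem 4.2.** *Assume (A1) and (A2) with $k=2$ and $K=0$, and let $\|\mu\|$ be bounded away from $0$ and $\infty$. Suppose that*
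$$
\|\Sigma^{-1}\mu\|_1+\|\Sigma^{-2}\mu\|_1=o(\nu),\qquad\liminf\frac{2m_2^2}{(1+m_1)m_3}>1. \tag{4.1}
$$
*There are constants $\theta_0,C>0$ with the following property. For each fixed $\theta\in(0,\theta_0)$ and*
$$
\gamma=(1-\theta)\frac{(1+m_1)^{3/2}}{\sqrt{m_2}}\sqrt{\frac{2\ell}{n}},
$$
*with probability tending to one, (1.1) has a local maximizer $\hat w$ with $\|\hat w-\beta_F\|\le C\theta$. In contrast, $J\to0$ in probability for all nonzero global maximizers, uniformly over all penalties.*

For $\Sigma=I$, condition (4.1) holds if $\mu$ has $o(n/\ell)$ nonzero entries and $\liminf\|\mu\|>1$.

*Proof.* The last claim follows from Theorem 3.1(a), because $Q\to0$ and $\gamma_S^\circ=O(1/\nu)=o(\gamma_N)$.

For the first claim, put $\Omega=\Sigma+\mu\mu^T$ and $a_0=(1+m_1)/\sqrt{m_2}$. For $a=a_0(1+\zeta)$, completing the square gives
$$
h_\zeta(\beta):=(a-\mu^T\beta)^2+\|\beta\|_\Sigma^2=\frac{a^2}{1+m_1}+\|\beta-(1+\zeta)\beta_F\|_\Omega^2 .
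$$
Call $\zeta$ the *height* of $w$ if $U^Tw=\sqrt n\,a$. In that case $G^Tw/\sqrt n=a-\mu^Tw$. Lemma 3.3 with $x=0$ shows that every feasible $w$ of height $\zeta$ satisfies
$$
f_\gamma(w)\le\tfrac12a^2-(1-o(1))\gamma\nu\sqrt{h_\zeta(w)},\qquad\text{where }\gamma\nu=(1-\theta)a_0\sqrt{1+m_1}. \tag{4.2}
$$

Let $\lambda=\beta_F^T\Omega^{-1}\beta_F=m_3/m_2-m_2/(1+m_1)$, and set
$$
\chi=\frac{1+m_1}{a_0^2\lambda}=\frac{m_2^2}{(1+m_1)m_3-m_2^2}.
$$
The sequence $\chi$ is bounded, because $m_1m_3\ge m_2^2$. By (4.1), $\liminf\chi>1$.

For $\zeta\ge0$ and $\|w\|\le1$, the Cauchy–Schwarz inequality gives $\|w-(1+\zeta)\beta_F\|_\Omega^2\ge\zeta^2/\lambda$. Hence, for bounded $\zeta\geq 0$, (4.2) implies $f_\gamma(w)\le a_0^2V(\zeta)+o(1)$, where
$$
V(\zeta)=\tfrac12(1+\zeta)^2-(1-\theta)\sqrt{(1+\zeta)^2+\chi\zeta^2}.
$$
Put $\zeta_*=\theta/(\chi-1)$. On $[0,2\zeta_*]$,
$$
V(\zeta)=V(0)+\theta\zeta-\tfrac12(\chi-1)\zeta^2+O(\theta^3).
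$$
For small $\theta$, the value $V(\zeta_*)$ therefore exceeds both $V(0)$ and $V(2\zeta_*)$ by at least $c\theta^2$.

We next show that this upper bound is nearly attained at height $\zeta_*$. The vector
$$
\beta'=(1+\zeta_*)\beta_F-\zeta_*\Omega^{-1}\beta_F/\lambda
$$
satisfies $\|\beta'-(1+\zeta_*)\beta_F\|^2_\Omega=\zeta_*^2/\lambda$ and $\beta_F^T\beta'=1$. Thus $\|\beta'\|=1+O(\theta^2)$. Let $\beta=(1-\theta^2)\beta'/\|\beta'\|$. Then
$$
\|\beta-(1+\zeta_*)\beta_F\|_\Omega^2=\zeta_*^2/\lambda+O(\theta^3).
$$
Also $\|\beta\|_1=o(\nu)$, since $\beta$ is a combination of $\Sigma^{-1}\mu$ and $\Sigma^{-2}\mu$ with bounded coefficients.

Apply Lemma 3.4 with $a=a_0(1+\zeta_*)$ and
$$
y=\big(\sqrt n\,(a-\mu^T\beta),0,\dots,0\big)^T-\bar Z\beta,\qquad\text{so that}\qquad\|y\|^2=n\big(h_{\zeta_*}(\beta)+o(1)\big).
$$
The vector $w=\beta+\delta$ is feasible, has height $\zeta_*$, and satisfies
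$$
f_\gamma(w)\ge a_0^2V(\zeta_*)-O(\theta^3)-o(1).
$$

Let $\hat w$ maximize $f_\gamma$ over the feasible points with height in $[0,2\zeta_*]$. The bounds above show that its height $\zeta$ lies in the interior of this interval. Hence $\hat w$ is a local maximizer of (1.1).

The same bounds give $f_\gamma(\hat w)\ge a_0^2V(0)$. With $a=a_0(1+\zeta)$ we have
$$
\tfrac12a^2-\gamma\nu\,a/\sqrt{1+m_1}=a_0^2V(0)+O(\theta^2).
$$
Therefore (4.2) yields $\sqrt{h_\zeta(\hat w)}\le a/\sqrt{1+m_1}+O(\theta^2)+o(1)$. That is, $\|\hat w-(1+\zeta)\beta_F\|_\Omega^2=O(\theta^2)+o(1)$. Since $\zeta=O(\theta)$, the theorem follows. ∎

## 5 Commentary

Our results are asymptotic in $\log(p/n)$, so their constants should not be read as predictions for the simulations in [2], where $p/n\le10$. They do bear on three features of that study.

First, SZVD was observed to improve as the common correlation of the features increased. For $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$ with fixed $\varrho\in[0,1)$, rescaling Corollary 3.1 puts the threshold at
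$$
n\ell\|\mu\|^4=8b_*(1-\varrho)^2p .
$$
Only the variance not explained by the common factor counts as noise.

Second, the good performance of SZVD was attributed to its use of correlations. Theorem 3.1(c) shows how they enter. Suppose that $B_0=\mu\mu^T$ and that $\beta\ne0$ maximizes $P_\gamma$ over the unit ball. Then $\|\beta\|=1$ and
$$
(\mu^T\beta)\mu-\gamma\nu\,\Sigma\beta/\|\beta\|_\Sigma=\xi\beta,
$$
where $\xi\ge\gamma\nu\|\beta\|_\Sigma$ because $P_\gamma(\beta)\ge0$. Hence $\beta$ is proportional to $(\Sigma+\omega I)^{-1}\mu$ with $\omega\ge\beta^T\Sigma\beta$. The limiting criterion selects a ridge-regularized Fisher direction, and the ridge parameter does not vanish.

Third, the penalty in [2] is chosen from evenly spaced values in $[0,\tilde\gamma]$. With unit weights, $\tilde\gamma=w_0^TBw_0/\|w_0\|_1$, where $w_0$ is the unpenalized solution. Lemma 3.2 gives $\tilde\gamma\ge(1-o(1))\sqrt p/n$. In the setting of Corollary 3.1 with $\kappa=0$, Theorem 4.1(i) then shows that every nonzero stationary point is uninformative at every positive value of a grid of bounded size. The good local solutions of Theorem 4.2 occur at the much smaller scale $\sqrt{\ell/n}$.

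## 6 Conclusions

For Gaussian data satisfying (A1)–(A3), we have determined when the global solutions of the unweighted SZVD problem are informative. The threshold is exact for arbitrary means in the absence of latent factors, and for sparse signals in their presence. For two classes, other stationary points can be much better than the global solutions. Under (4.1), a local maximizer approximates the Bayes direction even when $p$ is nearly exponential in $n$.

Several questions remain open. We have not treated data-dependent penalty weights, empirical standardization of the features, or the later vectors obtained by deflation. We have also not determined which stationary point the alternating direction method of [2] selects. An initialization that provably steers it to the local solution of Theorem 4.2 would give that algorithm a consistency guarantee at the sample sizes needed by convex sparse methods.

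## References

[1] J. Ahn and J. S. Marron. The maximal data piling direction for discrimination. *Biometrika* 97, 2010.

[2] B. P. W. Ames and M. Hong. Alternating direction method of multipliers for penalized zero-variance discriminant analysis. *Comput. Optim. Appl.* 64, 2016. arXiv:1401.5492.

[3] P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 2004.

[4] T. Cai and W. Liu. A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106, 2011.

[5] T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* 81, 2019.

[6] Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.

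[7] J. Fan and Y. Fan. High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36, 2008.

[8] I. Gaynanova. Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli* 26, 2020. arXiv:1809.04669.

[9] I. Gaynanova, J. G. Booth and M. T. Wells. Supervised classification using sparse Fisher's LDA. arXiv:1301.4976.

[10] I. Gaynanova, J. G. Booth and M. T. Wells. Penalized versus constrained generalized eigenvalue problems. *J. Comput. Graph. Statist.* 26, 2017. arXiv:1410.6131.

[11] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[12] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$. *Lecture Notes in Math.* 1317, 1988.

[13] F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

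[14] M. Kolar and H. Liu. Optimal feature selection in high-dimensional discriminant analysis. *IEEE Trans. Inform. Theory* 61, 2015. arXiv:1306.6557.

[15] W. J. Krzanowski, P. Jonathan, W. V. McCarthy and M. R. Thomas. Discriminant analysis with singular covariance matrices: methods and applications to spectroscopic data. *Applied Statistics* 44, 1995.

[16] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 2015.

[17] G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

[18] D. M. Witten and R. Tibshirani. Penalized classification using Fisher's linear discriminant. *J. R. Stat. Soc. B* 73, 2011.

[19] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10, 2010.
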